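# Polynomial-Time Identification of Smoothed Polynomial Systems via Unbiased Lifting

Claude

*Autonomous unpublished manuscript*

***Abstract*—We identify polynomial state-space systems of known order $n$ and fixed degree $d\ge2$ from one trajectory of a single input and a single output, without state measurements or an initial guess. The input is bounded and i.i.d. with a known, sufficiently rich law. The state is bounded, and the disturbances are bounded and independent of the input. Under a generic nondegeneracy condition, a linear-algebraic estimator recovers the system, up to an affine change of state and the mean disturbance, with error $O(\tau^{-1/2})$ from $\tau$ samples. If the top-degree part of the system is bounded and receives a Gaussian perturbation of constant size, then for large $n$, with high probability, the sample size and running time are polynomial in $n$. Linear systems, in contrast, can require exponentially many samples.**

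***Index Terms*—Identification, Nonlinear systems, Computational methods, Smoothed analysis.**

## I. Introduction

Fitting a state-space model is a non-convex problem when the state is hidden. Nasir, Madani, and Davoudi [1] approach it through a parabolic relaxation that uses a few state snapshots. For linear systems, they prove exactness when the initial guess is close to the truth. They also extend the relaxation to quadratic dynamics, without a guarantee. This leaves a basic question: can a nonlinear system with hidden state be identified globally, at a cost polynomial in its order?

We give a positive answer, in the sense of smoothed analysis, for polynomial systems of any fixed degree. Take a system whose top-degree part is bounded, and add to that part a Gaussian perturbation of arbitrarily small constant size. Suppose that the input is i.i.d., bounded and sufficiently rich, that the state stays bounded, and that the disturbances are bounded and independent of the input. For large $n$, with high probability over the perturbation, $\mathrm{poly}(n)/\epsilon^2$ input-output samples then determine the system to accuracy $\epsilon$ in polynomial time, up to coordinates and the mean disturbance. We need no snapshots, noise model, contraction or mixing. The exponent of the polynomial depends on the degree, the input law, and the sizes of the top-degree part and the perturbation. We do not optimize it.

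The method uses the fact that future outputs are polynomials in future inputs. Certain near-leading coefficients of these polynomials are linear in the present state and unaffected by noise. Since leading coefficients multiply, we obtain unbiased estimates of all monomials of the hidden state up to degree $d$. The lifted variables of a relaxation are thus estimated directly, and identification becomes a linear regression. A random matrix argument shows that windows of length $O(\log n)$ give this regression a polynomial condition number.

Section II fixes the notation. Section III formulates the problem, reviews earlier methods, and presents the estimator. Section IV states and proves the guarantees, Section V treats several inputs and outputs, and Section VI concludes.

## II. Notations and Terminologies

Bold letters denote vectors and matrices. The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix. We write $\sigma_{\min}$ for the smallest singular value, $(\cdot)^+$ for the pseudoinverse, $\mathbf h'$ for the Jacobian of $\mathbf h$, and $[s^m]$ for the coefficient of $s^m$.

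A *form* $g$ of degree $j$ is a homogeneous polynomial on $\mathbb R^n$. We identify it with a symmetric $j$-linear function and with a symmetric tensor, and $\|g\|$ is the Frobenius norm of that tensor. The vector $\boldsymbol\phi(\mathbf z)\triangleq(1,\mathbf z,\dots,\mathbf z^{\otimes d})$ lies in the direct sum of the spaces of symmetric tensors of orders $0,\dots,d$. Finally, $\mathbb E_t$ is the expectation conditional on the inputs strictly before time $t$.

## III. Identification of Polynomial Systems

### A. Problem Formulation

For $t=1,\dots,\tau$, let

$$\mathbf x[t+1]=\mathbf f(\mathbf x[t])+\mathbf b\,u[t]+\mathbf w[t],\tag{1a}$$
$$y[t]=\mathbf c^\top\mathbf x[t]+D\,u[t]+v[t].\tag{1b}$$

Here $\mathbf f:\mathbb R^n\to\mathbb R^n$ is a polynomial map of degree at most $d$, where $d\ge2$. Its homogeneous parts are $\mathbf f_0,\dots,\mathbf f_d$, and $\mathbf h\triangleq\mathbf f_d$. Units are chosen so that $\|\mathbf b\|=\|\mathbf c\|=1$. We know $n$ and $d$, observe only the scalars $u[t]$ and $y[t]$, and seek $(\mathbf f,\mathbf b,\mathbf c,D)$.

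**Assumption 1.**

1. *The inputs are i.i.d. with a known law $\mu$ whose support is bounded and has more than $d^3$ points.*
2. *The initial state and the sequences $\mathbf w,v$ are arbitrary and deterministic.*
3. *For some $R\ge1$, the quantities $|D|$, $\|\mathbf w[t]\|$, $|v[t]|$, $\|\mathbf x[t]\|$ and the magnitudes of the coefficients of $\mathbf f$ are almost surely at most $R$. Also $\|\mathbf h(\mathbf x)\|\le L\|\mathbf x\|^d$ for all $\mathbf x$.*

Random disturbances that are independent of the input are covered by conditioning. Two ambiguities are unavoidable. The state can be changed affinely, and the mean of $\mathbf w$ can be moved into $\mathbf f_0$.

### B. State-of-the-Art Methods

*1) Linear and bilinear systems:* The Ho–Kalman method [2] and its moment-based descendants [3] are efficient when the observability and controllability matrices are well conditioned. With few inputs and outputs, Sun, Li, and Mo [4] prove superpolynomial lower bounds for unbiased estimation of real, stable poles. Sattar et al. [9], [10] give finite-sample bounds for partially observed bilinear systems, which are still linear in the state. The bounds in [9] are exponential in a window length, taken to be at least $2n$ for recovering the matrices. That paper lists single-trajectory learning of partially observed nonlinear systems as open.

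*2) Nonlinear systems:* Realization theory for polynomial systems goes back to Sontag [7]. In practice these models are fitted by local optimization [5], and the Loewner method for quadratic systems also contains a nonlinear optimization step [6]. Finite-sample results such as [8] observe the full state. The closest work is that of Sedghi and Anandkumar [11], who learn recurrent networks with polynomial activations from input-output moments. Their rank conditions tie the number of neurons to the input dimension. Here the input is scalar, $n$ is unrestricted, and $\mathbf f$ has no network structure.

We borrow several ideas: correlation with polynomials of the input [11], [12], realization from words in several matrices [13], windows of logarithmic length for generic models [14], and smoothed analysis of condition numbers [15].

### C. Unbiased Lifting

*1) Letters and words:* Let $\mathcal A\triangleq\{0,1,\dots,d^2-1\}$. A *letter* $\sigma$ is either the symbol $*$ or a number $a\in\mathcal A$. Define

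$$\boldsymbol\Phi_*(\mathbf z)\triangleq\mathbf h(\mathbf b+\mathbf z),\qquad \boldsymbol\Phi_a(\mathbf z)\triangleq\mathbf h\big(\mathbf h(\mathbf b+\mathbf z)+a\mathbf b\big),$$

and put $d_*=d$, $d_a=d^2$, $\mathbf p_\sigma=\boldsymbol\Phi_\sigma(\mathbf 0)$, and $\mathbf N_\sigma=\boldsymbol\Phi_\sigma'(\mathbf 0)$. Let

$$\mathbf p\triangleq\mathbf h(\mathbf b),\quad \mathbf P\triangleq\mathbf h'(\mathbf b),\quad \mathbf Q\triangleq\mathbf h'(\mathbf p),\quad \mathbf M(a)\triangleq\mathbf h'(\mathbf p+a\mathbf b)=\sum_{i=0}^{d-1}a^i\mathbf M_i .$$

Then

$$\mathbf N_*=\mathbf P,\quad \mathbf N_a=\mathbf M(a)\mathbf P,\quad \mathbf M_0=\mathbf Q,\quad \mathbf M_{d-1}=\mathbf P,\quad \mathbf P\mathbf b=d\,\mathbf p.\tag{2}$$

For a word $\lambda=\sigma_1\cdots\sigma_m$, define

$$\mathbf N_\lambda\triangleq\mathbf N_{\sigma_m}\cdots\mathbf N_{\sigma_1},\qquad \gamma_\lambda\triangleq\mathbf c^\top\mathbf N_{\sigma_m}\cdots\mathbf N_{\sigma_2}\mathbf p_{\sigma_1}.$$

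*2) A shifted state:* Suppose that $\mathbf P$ is invertible, as Definition 1 will require. Set $\mathbf z_0\triangleq-\mathbf P^{-1}\mathbf f_{d-1}(\mathbf b)$ and $\tilde{\mathbf f}(\mathbf z)\triangleq\mathbf f(\mathbf z+\mathbf z_0)-\mathbf z_0$. Then $\tilde{\mathbf f}_d=\mathbf h$ and $\tilde{\mathbf f}_{d-1}(\mathbf b)=\mathbf 0$.

The vector $\mathbf z[t]\triangleq\mathbf x[t+1]-\mathbf b\,u[t]-\mathbf z_0$ depends only on the inputs before $t$, and

$$\mathbf z[t+1]=\tilde{\mathbf f}(\mathbf z[t]+\mathbf b\,u[t])+\mathbf w[t+1],\tag{3a}$$
$$\bar y[t]\triangleq y[t+1]-Du[t+1]-\mathbf c^\top\mathbf b\,u[t]=\mathbf c^\top\mathbf z[t]+\mathbf c^\top\mathbf z_0+v[t+1].\tag{3b}$$

*3) Blocks:* The letter $*$ labels a block of one step of (3a), with input $u_1$. A letter $a$ labels a block of two steps, with inputs $u_1,u_2$. Give $u_1$ weight $1$ and $u_2$ weight $d$. The state at the end of the block has weighted degree at most $d_\sigma$ in these inputs.

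Substitute $u_1=s$ and $u_2=as^d$, and let $\mathbf Z(\mathbf z,s)$ be the final state of a block started at $\mathbf z$. For any disturbances,

$$\mathbf Z=s^{d_\sigma}\boldsymbol\Phi_\sigma(\mathbf z/s)+(\text{terms of total degree}<d_\sigma\text{ in }(\mathbf z,s)),\tag{4a}$$
$$\mathbf Z=s^{d_\sigma}\mathbf p_\sigma+s^{d_\sigma-1}\mathbf N_\sigma\mathbf z+(\text{terms of degree}\le d_\sigma-2\text{ in }s).\tag{4b}$$

Identity (4a) follows by composing top-degree parts. For $\sigma=*$, identity (4b) follows from $\tilde{\mathbf f}_{d-1}(\mathbf b)=\mathbf 0$. For $\sigma=a$, apply $\tilde{\mathbf f}$ to $s^d(\mathbf p+a\mathbf b)+s^{d-1}\mathbf P\mathbf z+\cdots$. The lower parts of $\tilde{\mathbf f}$ contribute degree at most $d(d-1)\le d^2-2$.

By Assumption 1, the moment matrix of $1,u,\dots,u^{d^3}$ is invertible. Hence there are polynomials $\pi_i$ of degree at most $d^3$ with $\mathbb E[\pi_i(u)u^l]=\mathbb 1_{i=l}$ for $0\le i,l\le d^3$. For $0\le m\le d^3$, define

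$$\omega_{*,m}\triangleq\pi_m(u_1),\qquad \omega_{a,m}\triangleq\sum_{i+dl=m}a^l\,\pi_i(u_1)\pi_l(u_2).$$

Every polynomial $G$ of weighted degree at most $d^3$ in the inputs of the block satisfies

$$\mathbb E[G\,\omega_{\sigma,m}]=[s^m]\,G\big|_{u_1=s,\;u_2=as^d}.\tag{5}$$

*4) The statistics:* Lay the blocks of $\lambda=\sigma_1\cdots\sigma_m$ consecutively from time $t_0=t$, so that block $l$ leads from $\mathbf z[t_{l-1}]$ to $\mathbf z[t_l]$. Write $d_l=d_{\sigma_l}$ and $s_l=u[t_{l-1}]$, and evaluate $\omega_{\sigma_l,\cdot}$ on the inputs of block $l$. Then

$$D=\mathbb E_t\big[y[t]\pi_1(u[t])\big],\qquad \mathbf c^\top\mathbf b=\mathbb E_t\big[y[t+1]\pi_1(u[t])\big],\tag{6a}$$
$$\gamma_\lambda=\mathbb E_t\Big[\bar y[t_m]\,\omega_{\sigma_1,d_1}\prod_{l=2}^m\omega_{\sigma_l,d_l-1}\Big].\tag{6b}$$

The last identity follows from (4b) and (5) by integrating the blocks from last to first.

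A *chain of order $j\le d$* is a tuple $\chi=(\lambda_1,\dots,\lambda_j)$ of nonempty words, each a prefix of the next. Repetitions are allowed. Let $\lambda_j=\sigma_1\cdots\sigma_m$, and let $j_l$ be the number of entries of $\chi$ of length at least $l$. Define

$$Y_i\triangleq\bar y[t_i]-\sum_{r=1}^{i}\gamma_{\sigma_r\cdots\sigma_i}\,s_r^{d_r}\prod_{l=r+1}^{i}s_l^{d_l-1},\qquad 
\Xi_\chi[t]\triangleq\prod_{\nu=1}^jY_{|\lambda_\nu|}\prod_{l=1}^m\omega_{\sigma_l,\,j_l(d_l-1)}.\tag{7}$$

Fix an integer $k\ge1$. Let $\boldsymbol\Xi_j[t]$ collect these statistics over all chains of order $j$ whose words have length at most $dk$. Over the same chains, define a linear map on symmetric tensors of order $j$ by

$$\mathbf O_j\,g\triangleq\big(g(\mathbf N_{\lambda_1}^\top\mathbf c,\dots,\mathbf N_{\lambda_j}^\top\mathbf c)\big)_\chi.\tag{8}$$

Lemma 1 below shows that $\boldsymbol\Xi_j[t]$ is an unbiased estimate of $\mathbf O_j\,\mathbf z[t]^{\otimes j}$.

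### D. The Estimator

Let $K\triangleq2d(k+1)$, and let $\langle\cdot\rangle$ denote the average over $K<t\le\tau-K$. Let $\boldsymbol\psi[t]$ list all monomials in $u[t-1],\dots,u[t-K]$ with each exponent at most $d^3$. These serve as instrumental variables.

**Algorithm 1** Identification via Unbiased Lifting.

**Require:** the data, $n$, $d$, $\mu$, and $k$.

1. Estimate $D$, $\mathbf c^\top\mathbf b$, and then each $\gamma_\lambda$ with $|\lambda|\le dk$, by replacing $\mathbb E_t$ with $\langle\cdot\rangle$ in (6). Use these estimates in (3b) and (7).
2. Compute $\mathbf H_j:=\langle\boldsymbol\Xi_j[t]\boldsymbol\psi[t]^\top\rangle$ for $j=1,\dots,d$.
3. Let $\mathbf U$ contain the $n$ leading left singular vectors of $\mathbf H_1$. Define $\hat{\mathbf O}_j$ by (8), with row $\lambda$ of $\mathbf U$ in place of $\mathbf c^\top\mathbf N_\lambda$.
4. Stack $\langle\boldsymbol\psi[t]^\top\rangle,\hat{\mathbf O}_1^+\mathbf H_1,\dots,\hat{\mathbf O}_d^+\mathbf H_d$ into $\hat{\mathbf X}$.
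5. For $i\in\{0,d-1,d\}$, set $\mathbf F_i:=\mathbf U^\top\langle\boldsymbol\Xi_1[t+1]\,\pi_i(u[t])\,\boldsymbol\psi[t]^\top\rangle\hat{\mathbf X}^+$.
6. Let $\hat{\mathbf P}$ be the linear part of $\mathbf F_{d-1}\boldsymbol\phi$, let $\hat{\mathbf p}$ be the constant part of $\mathbf F_d\boldsymbol\phi$, and let $\hat{\mathbf c}^\top$ be the linear part of $\langle\bar y[t]\boldsymbol\psi[t]^\top\rangle\hat{\mathbf X}^+\boldsymbol\phi$.

**return** $\hat{\mathbf f}:=\mathbf F_0\boldsymbol\phi$, $\hat{\mathbf b}:=d\,\hat{\mathbf P}^{-1}\hat{\mathbf p}$, $\hat{\mathbf c}$, and the estimate $\hat D$.

## IV. Theoretical Guarantees

The guarantees use a condition that involves only $\mathbf h$, $\mathbf b$, and $\mathbf c$.

**Definition 1.** *For $\kappa\ge1$, the system is $(k,\kappa)$-nondegenerate if every $\mathbf N_\sigma$ is invertible with $\|\mathbf N_\sigma^{-1}\|\le\kappa$, and every form $g$ of degree $1\le j\le d$ satisfies*

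$$\max_{1\le|\lambda|\le k}\big\|g(\mathbf N_\lambda\mathbf p,\mathbf N_\lambda\,\cdot\,,\dots,\mathbf N_\lambda\,\cdot\,)\big\|\ge\|g\|/\kappa,\tag{9a}$$
$$\max_{1\le|\lambda|\le k}\big\|g(\mathbf N_\lambda^\top\mathbf c,\mathbf N_\lambda^\top\,\cdot\,,\dots,\mathbf N_\lambda^\top\,\cdot\,)\big\|\ge\|g\|/\kappa.\tag{9b}$$

The first theorem shows that this condition suffices for global identification. The second shows that it holds generically, and with polynomial bounds after smoothing.

**Theorem 1.** *Let Assumption 1 hold for a $(k,\kappa)$-nondegenerate system, and put $\Gamma\triangleq2^kn\kappa R$. There is $C=C(d,L,\mu)$ such that, if $\epsilon,\delta\in(0,1)$ and*

$$\tau\ge\Gamma^C\epsilon^{-2}\log(2/\delta),$$

*then the following holds with probability at least $1-\delta$. There is a matrix $\mathbf T$ with $\|\mathbf T\|,\|\mathbf T^{-1}\|,\|\mathbf z_0\|\le\Gamma^C$ such that all coefficients of $(\hat{\mathbf f},\hat{\mathbf b},\hat{\mathbf c},\hat D)$ are within $\epsilon$ of those of*

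$$\Big(\boldsymbol\xi\mapsto\mathbf T\big(\mathbf f(\mathbf T^{-1}\boldsymbol\xi+\mathbf z_0)-\mathbf z_0+\bar{\mathbf w}\big),\ \ \mathbf T\mathbf b,\ \ \mathbf T^{-\top}\mathbf c,\ \ D\Big),\tag{10}$$

*where $\bar{\mathbf w}\triangleq\langle\mathbf w[t+1]\rangle$. Algorithm 1 uses $\tau\Gamma^C$ arithmetic operations and one singular value decomposition of size at most $\Gamma^C$.*

The tuple (10) describes system (1) in the coordinates $\boldsymbol\xi=\mathbf T(\mathbf x-\mathbf z_0)$, with the mean disturbance absorbed.

**Theorem 2.** *Let $\mathbf b,\mathbf c$ be arbitrary unit vectors and let $d\ge2$.*

*(i) For every $n$, Lebesgue-almost every $\mathbf h$ is $(n,\kappa)$-nondegenerate for some finite $\kappa$.*

*(ii) Let $\check{\mathbf h}$ be any homogeneous polynomial map of degree $d$ with $\|\check{\mathbf h}(\mathbf x)\|\le L_0\|\mathbf x\|^d$. For $\rho>0$, let*

$$\mathbf h(\mathbf x)=\check{\mathbf h}(\mathbf x)+\rho\,n^{-1/2}\,\mathbf G\,\mathbf x^{\otimes d},\tag{11}$$

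*where $\mathbf G\in\mathbb R^{n\times n^d}$ has independent standard Gaussian entries. There is $C=C(d,\rho,L_0)$ such that, for $n\ge C$ and with probability at least $1-1/n$, we have $\|\mathbf h(\mathbf x)\|\le C\|\mathbf x\|^d$ for all $\mathbf x$, and the system is $(\lceil\log_2n\rceil+7,\ n^C)$-nondegenerate.*

Combining the two theorems gives the main result.

**Corollary 1.** *There is $C=C(d,\rho,L_0,\mu)$ such that, for $n\ge C$ and with probability at least $1-1/n$ over (11), the following holds. For all lower-degree terms, feedthroughs, initial states, and disturbances satisfying Assumption 1, Algorithm 1 with $k=\lceil\log_2n\rceil+7$ recovers (10) to accuracy $\epsilon$, with probability at least $1-\delta$, whenever*

$$\tau\ge(nR)^C\epsilon^{-2}\log(2/\delta).$$

*Its cost is polynomial in $n$ and linear in $\tau$.*

By the standard net bound for Gaussian tensors, the perturbation in (11) has norm at most $C_d\,\rho$ on the unit ball, except with probability $e^{-n}$. Thus, if the unperturbed system maps the unit ball into itself with this margin, the perturbed state stays bounded as well.

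Some condition on $\mathbf h$ is necessary. The next observation, in the spirit of [4], shows that the case $\mathbf h=\mathbf 0$ is exponentially hard.

**Proposition 1.** *Let $\mathbf f(\mathbf x)=\mathbf A\mathbf x$ with any $\|\mathbf A\|\le1/2$. Let $\mathbf x[1]=\mathbf 0$, $\mathbf w=\mathbf 0$, $|u[t]|\le1$, and let $v$ be i.i.d. uniform on $[-1,1]$, independent of the input. There is $\tilde{\mathbf A}$ with $\|\tilde{\mathbf A}\|\le3/4$ and $\operatorname{tr}\tilde{\mathbf A}=\operatorname{tr}\mathbf A+1/4$ such that the two laws of the data are within total variation distance $4\tau(3/4)^n$.*

*Proof.* Take a unit vector $\mathbf e$ orthogonal to $\mathbf b,\dots,\mathbf A^{n-2}\mathbf b$, and set $\tilde{\mathbf A}=\mathbf A+\mathbf e\mathbf e^\top/4$. Then $\tilde{\mathbf A}^i\mathbf b=\mathbf A^i\mathbf b$ for $i<n$, so the noiseless outputs differ by at most $8(3/4)^n$. Each sample contributes at most half of this to the total variation. □

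### A. Proof of Theorem 1

Write $A\lesssim B$ for $A\le\Gamma^CB$, where $C$ depends only on $(d,L,\mu)$. The norms $\|\mathbf N_\sigma\|$ are bounded by a constant, and all words have length $O(k)$. Therefore $\mathbf z_0$, $\mathbf z[t]$, $\boldsymbol\psi[t]$, $\boldsymbol\Xi_j[t]$, $\mathbf O_j$, and the coefficients of $\tilde{\mathbf f}$ and $\boldsymbol\Phi_\sigma$ all have dimensions and norms $\lesssim1$.

**Lemma 1.** *For $1\le j\le d$, we have $\mathbb E_t\,\boldsymbol\Xi_j[t]=\mathbf O_j\,\mathbf z[t]^{\otimes j}$, and $\|\mathbf O_jg\|\ge\kappa^{-j}\|g\|$ for every symmetric tensor $g$ of order $j$.*

*Proof.* Fix a chain. For $0\le l\le i$, put

$$Y_{i,l}\triangleq\mathbf c^\top\mathbf N_{\sigma_i}\cdots\mathbf N_{\sigma_{l+1}}\mathbf z[t_l]-\sum_{r=1}^{l}\gamma_{\sigma_r\cdots\sigma_i}\,s_r^{d_r}\prod_{r'=r+1}^{l}s_{r'}^{d_{r'}-1}.$$

By (3b), $Y_i-Y_{i,i}$ is deterministic. For $l\ge1$, fix the inputs before block $l$. Then $Y_{i,l}$ has weighted degree at most $d_l\le d^2$ in the inputs of that block. After the substitution in (5), identity (4b) gives

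$$[s^{d_l}]\,Y_{i,l}=0,\qquad[s^{d_l-1}]\,Y_{i,l}=Y_{i,l-1}.$$

An added constant changes neither coefficient, since $d_l\ge2$. Hence the coefficient of $s^{j_l(d_l-1)}$ in a product of $j_l$ such factors is the product of the corresponding $Y_{i,l-1}$. The factors $Y_i$ with $i<l$ do not involve block $l$.

Integrating blocks $m,\dots,1$ by (5) therefore leaves

$$\prod_\nu Y_{|\lambda_\nu|,0}=\prod_\nu\mathbf c^\top\mathbf N_{\lambda_\nu}\mathbf z[t].$$

This is the first claim.

For the second, choose $\lambda_1$ by (9b), apply (9b) to the resulting form of degree $j-1$, and continue. Since $\mathbf N_{\lambda}^\top\mathbf N_{\lambda'}^\top=\mathbf N_{\lambda\lambda'}^\top$, this produces a chain whose entry in $\mathbf O_jg$ has magnitude at least $\kappa^{-j}\|g\|$. □

We next show that the instruments excite every polynomial of the state. For a form $g$, let $\mathcal T_{\sigma,i}\,g$ be the degree-$i$ part of $g\circ\boldsymbol\Phi_\sigma$. A *test* of length $m$ for degree $j$ consists of letters $\sigma_1,\dots,\sigma_m$ and integers $0=i_1\le\dots\le i_{m+1}=j$. Its *value* on a form $g$ of degree $j$ is the scalar $\mathcal T_{\sigma_1,i_1}\cdots\mathcal T_{\sigma_m,i_m}g$. The empty test is allowed for $j=0$.

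Lay the blocks of a test so that they end at $\mathbf z[t]$, and suppose $m\le d(k+1)$. If $G$ is a polynomial of degree at most $j$ with degree-$j$ part $g$, then

$$\mathbb E_{t-K}\Big[G(\mathbf z[t])\prod_{l=1}^m\omega_{\sigma_l,\,i_{l+1}d_l-i_l}\Big]=\mathcal T_{\sigma_1,i_1}\cdots\mathcal T_{\sigma_m,i_m}g.\tag{12}$$

Indeed, by (4a), the polynomial $[s^{jd_\sigma-i}]\,G(\mathbf Z(\mathbf z,s))$ has degree at most $i$ in $\mathbf z$, and its degree-$i$ part is $\mathcal T_{\sigma,i}\,g$. Identity (12) follows by applying (5) to one block at a time.

**Lemma 2.** *For every form $g$ of degree $j\le d$, some test of length at most $j(k+1)$ has a value of magnitude $\gtrsim\|g\|$.*

*Proof.* We use induction on $j$. The case $j=0$ is trivial. Let $\eta$ bound the magnitudes of all these values. For $\lambda=\sigma_1\cdots\sigma_m$ with $0\le m\le k$, put $g_\lambda\triangleq\mathcal T_{\sigma_1,j}\cdots\mathcal T_{\sigma_m,j}\,g$.

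If $i<j$, a test of length at most $i(k+1)$ on $\mathcal T_{\sigma,i}\,g_\lambda$ extends to a test of length at most $j(k+1)$ on $g$ with the same value. The induction hypothesis gives $\|\mathcal T_{\sigma,i}\,g_\lambda\|\lesssim\eta$.

Expand $g_\lambda(\mathbf p_\sigma+\mathbf z)=\sum_{i\le j}q_i(\mathbf z)$ into forms, so that $q_j=g_\lambda$. For $i\le j$,

$$\mathcal T_{\sigma,i}\,g_\lambda=q_i\circ\mathbf N_\sigma+(\text{a linear function of }q_1,\dots,q_{i-1}\text{ of norm}\lesssim1).$$

Since $\|\mathbf N_\sigma^{-1}\|\le\kappa$, we obtain $\|q_i\|\lesssim\eta$ successively for $i=0,\dots,j-1$. The case $i=j$ then gives $\|g_{\sigma\lambda}-g_\lambda\circ\mathbf N_\sigma\|\lesssim\eta$.

Composition with one $\mathbf N_\sigma$ increases norms by at most a constant factor. Telescoping over at most $k$ letters therefore yields $\|g_\lambda-g\circ\mathbf N_\lambda\|\lesssim\eta$. For $\sigma=*$ we have $q_{j-1}=j\,g_\lambda(\mathbf p,\cdot,\dots,\cdot)$. Thus the left side of (9a) is $\lesssim\eta$, and so is $\|g\|$. □

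*Proof of Theorem 1.* Put $\epsilon_0=\sqrt{\log(2/\delta)/\tau}$, and let $\approx$ mean equality up to an error $\lesssim\epsilon_0$. By hypothesis, $\epsilon_0\le\epsilon\,\Gamma^{-C/2}$, where $C$ may be taken as large as needed.

*1) Concentration:* Suppose that $\Delta[t]$ depends only on inputs up to time $t+K$, that $|\Delta[t]|\lesssim1$, and that $\mathbb E_{t-K}\Delta[t]=0$. Each residue class of $t$ modulo $2K+1$ gives a martingale difference sequence. The Azuma–Hoeffding inequality and a union bound imply

$$\langle\Delta[t]\rangle\approx0\tag{13}$$

for any fixed collection of $\lesssim1$ such sequences, simultaneously with probability at least $1-\delta$. Every use below applies (13) entrywise to such a collection, before multiplication by any data-dependent matrix.

By (6) and (13), the estimates in Step 1 have errors $\lesssim\epsilon_0$. Using them changes each $\bar y[t]$ and $\Xi_\chi[t]$ by $\lesssim\epsilon_0$.

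*2) Excitation:* Let $\mathbf X\triangleq\langle\boldsymbol\phi(\mathbf z[t])\boldsymbol\psi[t]^\top\rangle$, with block rows $\mathbf X_0,\dots,\mathbf X_d$. The product of weights in (12) is a combination of entries of $\boldsymbol\psi[t]$ with coefficients $\lesssim1$. Let $G$ have degree at most $j$, degree-$j$ part $g$, and coefficient norm $\|G\|$. By (12), (13), and Lemma 2,

$$\|g\|\lesssim\|\langle G(\mathbf z[t])\boldsymbol\psi[t]\rangle\|+\epsilon_0\|G\|.$$

Apply this with $j=d$, subtract $g$ from $G$, and repeat down to $j=0$. Each subtraction changes the average by $\lesssim\|g\|$. It follows that $\|G\|$ obeys the same bound for every $G$ of degree at most $d$. Absorbing the last term shows that $\mathbf X$ has full row rank and $\sigma_{\min}(\mathbf X)\gtrsim1$.

*3) Coordinates:* Lemma 1 and (13) give $\mathbf H_j\approx\mathbf O_j\mathbf X_j$. The matrix $\mathbf O_1\mathbf X_1$ has rank $n$, so $(\mathbf I-\mathbf U\mathbf U^\top)\mathbf O_1\mathbf X_1\approx\mathbf 0$. Multiplying by $\mathbf X_1^+$ gives

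$$\mathbf O_1\approx\mathbf U\mathbf T,\qquad\mathbf T\triangleq\mathbf U^\top\mathbf O_1 .$$

By Lemma 1, $\|\mathbf T\|,\|\mathbf T^{-1}\|\lesssim1$. Hence $\mathbf U\approx\mathbf O_1\mathbf T^{-1}$ and $\hat{\mathbf O}_j\approx\mathbf O_j(\mathbf T^{-1})^{\otimes j}$. The latter map is injective with smallest singular value $\gtrsim1$. Therefore

$$\hat{\mathbf X}\approx\langle\boldsymbol\phi(\mathbf T\mathbf z[t])\boldsymbol\psi[t]^\top\rangle,$$

and $\hat{\mathbf X}^+$ is a right inverse of $\hat{\mathbf X}$ of norm $\lesssim1$.

*4) Regression:* Lemma 1 and (3a) give

$$\mathbb E_t\big[\boldsymbol\Xi_1[t+1]\pi_i(u[t])\big]=\mathbf O_1\,[s^i]\big(\tilde{\mathbf f}(\mathbf z[t]+s\mathbf b)+\mathbf w[t+1]\big).$$

Since $\mathbb E\boldsymbol\psi[t]$ does not depend on $t$, (13) also gives

$$\langle(\mathbf w[t+1]-\bar{\mathbf w})\boldsymbol\psi[t]^\top\rangle=\langle(\mathbf w[t+1]-\bar{\mathbf w})(\boldsymbol\psi[t]-\mathbb E\boldsymbol\psi[t])^\top\rangle\approx\mathbf 0.$$

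Consequently, coefficient by coefficient,

$$\mathbf F_i\boldsymbol\phi(\boldsymbol\xi)\approx\mathbf T\,[s^i]\big(\tilde{\mathbf f}(\mathbf T^{-1}\boldsymbol\xi+s\mathbf b)+\bar{\mathbf w}\big).$$

For $i=0$ this is the map in (10). For $i=d-1$ and $i=d$, identity (4b) gives $\hat{\mathbf P}\approx\mathbf T\mathbf P\mathbf T^{-1}$ and $\hat{\mathbf p}\approx\mathbf T\mathbf p$. Thus $\hat{\mathbf b}\approx\mathbf T\mathbf b$ by (2). The same argument applied to (3b) gives $\hat{\mathbf c}\approx\mathbf T^{-\top}\mathbf c$. The operation count follows from the dimensions of the matrices. □

### B. Proof of Theorem 2

For (i), suppose that all $\mathbf N_\sigma$ are invertible and that $\{\mathbf P^i\mathbf p\}_{i=1}^n$ and $\{(\mathbf P^\top)^i\mathbf c\}_{i=1}^n$ are bases. The left sides of (9) with $k=n$ are then norms, so a finite $\kappa$ exists. These hypotheses fail only on the zero set of a polynomial in $\mathbf h$.

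To see that this polynomial is nonzero, choose orthonormal coordinates with all $b_i>0$ and all $c_i\ne0$. Take $h_i(\mathbf x)=\theta_ix_i^d$, where the numbers $\theta_ib_i^{d-1}$ are positive and distinct. Every $\mathbf N_\sigma$ is then diagonal and positive, and both families are bases by the Vandermonde determinant.

For (ii), constants depend only on $(d,\rho,L_0)$, and $\lesssim$ now hides a factor $n^C$. The letter $\theta$ denotes a small positive constant. A matrix $\mathbf A$ is *bounded below* on a subspace if $\|\mathbf A\mathbf x\|\ge\theta\|\mathbf x\|$ there. We use $O(\log n)$ events, each failing with probability $O(n^{-2})$, and argue on their intersection. One of them is the net bound stated after Corollary 1. It bounds $\|\mathbf p\|$ and, by polarization, all $\|\mathbf M_i\|$.

We need two facts. Both allow an arbitrary deterministic shift.

- **(F1)** For each $\eta>0$ there is $\eta'>0$ such that the following holds for large $n$. If $r+\eta n\le N\le n$, the sum of a fixed $N\times r$ matrix and a matrix with independent $\mathcal N(0,1/n)$ entries has $\sigma_{\min}\ge\eta'$, except with probability $e^{-\eta'n}$. This is the Gaussian case of [16, Theorem 1].
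- **(F2)** Let $\mathbf A$ be $N\times r$ with $r\le\min\{N,n\}$. Suppose its columns are independent Gaussian vectors with arbitrary means and covariances $\vartheta_i^2\mathbf I$. Except with probability $n^{-2}$, we have $\|\mathbf A\boldsymbol\xi\|\ge n^{-3}\max_i\vartheta_i|\xi_i|$ for all $\boldsymbol\xi$.

For (F2), project column $i$ onto a unit normal to the other columns, as in [15]. The result has magnitude less than $n^{-3}\vartheta_i$ with probability at most $n^{-3}$.

*1) Independent Gaussian parts:* In a fixed orthonormal basis starting with $\mathbf b$, the columns of $\mathbf P$ are nonzero constant multiples of the coefficient vectors of $x_1^{d-1}x_l$. Hence (F2) gives $\|\mathbf P^{-1}\|\lesssim1$. By (F1), the distance $\beta$ from $\mathbf p$ to the line $\mathbb R\mathbf b$ is at least $\theta$.

Condition on $\mathbf p$. Choose an orthonormal basis with

$$\mathbf e_1=\mathbf b,\qquad\mathbf p=\alpha\mathbf e_1+\beta\mathbf e_2,\qquad\mathbf c\in\mathcal S\triangleq\operatorname{span}\{\mathbf e_1,\mathbf e_2,\mathbf e_3\},$$

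and let $\boldsymbol\Pi$ project onto $\mathcal S^\perp$. By rotation invariance, the coefficients of $\mathbf h$ in this basis, other than those of $x_1^d$, are independent Gaussians with variances at least $\rho^2/n$.

The coefficient matrix of the monomials $x_2^{d-1}x_l$, $1\le l\le n$, enters $\mathbf M(a)$ multiplied on the right by

$$\beta^{d-1}\mathbf I+(d-1)\beta^{d-2}(\mathbf p+a\mathbf b)\mathbf e_2^\top .$$

This factor has a bounded inverse, because $\mathbf e_2^\top(\mathbf p+a\mathbf b)=\beta$. So each $\mathbf M(a)$ is distributed as a matrix with independent $\mathcal N(0,\theta^2/n)$ entries plus an independent shift. The same holds for the last $n-1$ columns of $\mathbf P$. By (F2), $\|\mathbf N_\sigma^{-1}\|\lesssim1$ for every letter. By (F1),

$$\boldsymbol\Pi\mathbf P^\top,\ \boldsymbol\Pi\mathbf Q,\ \boldsymbol\Pi\mathbf Q^\top\text{ are bounded below on }\mathcal S,\text{ and }\boldsymbol\Pi\mathbf P\text{ on }\mathcal S\cap\mathbf b^\perp.\tag{14}$$

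It follows that, for all $\mathbf x$,

$$\|\mathbf x\|\le C\big(\|\boldsymbol\Pi\mathbf x\|+\|\boldsymbol\Pi\mathbf P^\top\mathbf x\|\big),\qquad\|\mathbf x\|\le C\sum_{i=0}^2\|\boldsymbol\Pi\mathbf P^i\mathbf x\|.\tag{15}$$

The first inequality is immediate. For the second, $\boldsymbol\Pi\mathbf P\mathbf b=\mathbf 0$ and (14) give $\operatorname{dist}(\mathbf x,\mathbb R\mathbf b)\le C(\|\boldsymbol\Pi\mathbf x\|+\|\boldsymbol\Pi\mathbf P\mathbf x\|)$. Apply this also to $\mathbf P\mathbf x$, and use $\operatorname{dist}(\mathbf P\mathbf b,\mathbb R\mathbf b)=d\beta$.

For $i=1,2$, let $\mathbf W_i=\boldsymbol\Pi\mathbf W_i\boldsymbol\Pi$ hold the centered coefficients of $x_i^{d-1}x_l$ in $h_{l'}$, for $l,l'\ge4$. These are independent matrices on $\mathcal S^\perp$ with independent $\mathcal N(0,d\rho^2/n)$ entries. Condition on all other coefficients. Then

$$\mathbf P=\mathbf P_0+\mathbf W_1,\qquad\mathbf Q=\mathbf Q_0+\alpha^{d-1}\mathbf W_1+\beta^{d-1}\mathbf W_2,\tag{16}$$

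with $\mathbf P_0,\mathbf Q_0$ fixed. The matrices $\mathbf M_1,\dots,\mathbf M_{d-1}$ do not involve $\mathbf W_2$, and (14) involves neither $\mathbf W_1$ nor $\mathbf W_2$. Representation (16) keeps its form under transposition.

We will reveal the $\mathbf W_i$ on increasing subspaces, each determined by what has already been revealed. By rotation invariance, their restrictions to the orthogonal complement remain independent Gaussian matrices.

*2) Short words span the state space:* Call a nonempty word *regular* if it consists of at most three letters $*$, then at most $J+1$ letters of $\mathcal A$, then at most three letters $*$, where $J\triangleq\lceil\log_2n\rceil$.

**Lemma 3.** *For all $\mathbf x$, with maxima over regular words,*

$$\|\mathbf x\|\lesssim\max_\lambda|\mathbf x^\top\mathbf N_\lambda\mathbf p|,\qquad\|\mathbf x\|\lesssim\max_\lambda|\mathbf c^\top\mathbf N_\lambda\mathbf x|.$$

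*Proof.* Put $r_i=\lceil2^{i-J}n/5\rceil$ for $0\le i\le J$, and $r_{J+1}=2r_J$. Then $r_0=1$ and $r_{i+1}\le2r_i$. Start from $\mathbf V_0=\mathbf P\mathbf p$, which is fixed by the conditioning and satisfies $\|\boldsymbol\Pi\mathbf V_0\|\ge\theta$. For $0\le i\le J$, define

$$\mathbf V_{2i+1}=\mathbf P\mathbf V_{2i},\qquad\mathbf V_{2i+2}=\text{the first }r_{i+1}\text{ columns of }[\mathbf P\mathbf V_{2i+1},\ \mathbf Q\mathbf V_{2i+1}].$$

Let $\mathcal F_j$ be the span of $\mathcal S$ and the columns of $\mathbf V_0,\dots,\mathbf V_{j-1}$, and let $\boldsymbol\Pi_j$ project onto $\mathcal F_j^\perp$. We claim that

$$\sigma_{\min}(\boldsymbol\Pi_j\mathbf V_j)\ge\theta^{j+1},\qquad0\le j\le2J+1.\tag{17}$$

Suppose this holds for $j$. Revealing $\mathbf W_1,\mathbf W_2$ on $\mathcal F_j$ determines $\mathbf V_j$ and $\mathcal F_{j+1}$. Write $\boldsymbol\Pi_j\mathbf V_j=\mathbf U_j\mathbf R_j$, where $\mathbf U_j$ has orthonormal columns and $\mathbf R_j$ is square. By (16),

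$$[\mathbf P\mathbf V_j,\ \mathbf Q\mathbf V_j]=\big(\mathbf Y_j+[\mathbf W_1\mathbf U_j,\ \mathbf W_2\mathbf U_j]\big)\begin{bmatrix}\mathbf R_j&\alpha^{d-1}\mathbf R_j\\\mathbf 0&\beta^{d-1}\mathbf R_j\end{bmatrix},\tag{18}$$

where $\mathbf Y_j$ is already determined. For $j\le2J$, project the first factor onto $\mathcal F_{j+1}^\perp$, keeping only its first block if $j$ is even. The matrices $\mathbf V_0,\dots,\mathbf V_{2J+1}$ have at most $4n/5+O(\log n)$ columns in total. Hence the projected factor has at least $n/10$ more rows than columns, and (F1) bounds it below. The smallest singular value of the second factor is at least a constant times that of $\mathbf R_j$. This proves (17).

Let $\mathbf V=[\mathbf V_{2J-2},\dots,\mathbf V_{2J+1}]$, which has at least $3n/5$ columns. All $\|\mathbf V_j\|\lesssim1$, so back substitution through the four blocks using (17) gives $\sigma_{\min}(\mathbf V)\gtrsim1$. Thus the component of $\mathbf x$ in the range of $\mathbf V$ has norm $\lesssim\|\mathbf V^\top\mathbf x\|$.

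Choose an orthonormal basis $\{\mathbf q_i\}$ of $\ker\mathbf V^\top$ such that the vectors $\boldsymbol\Pi\mathbf q_i$ are orthogonal. It has at most $2n/5\le2r_J$ elements. Apply to each $\mathbf q_i$ the transpose of the first factor in (18), with $j=2J+1$. Conditionally, the results are independent Gaussian vectors in $\mathbb R^{2r_J}$ with covariances $(d\rho^2/n)\|\boldsymbol\Pi\mathbf q_i\|^2\mathbf I$. By (F2), $\|\boldsymbol\Pi\mathbf x\|\lesssim\|\mathbf V_{2J+2}^\top\mathbf x\|$ on $\ker\mathbf V^\top$. Combining the two components,

$$\|\boldsymbol\Pi\mathbf x\|\lesssim\max_j\|\mathbf V_j^\top\mathbf x\|\qquad\text{for all }\mathbf x.\tag{19}$$

Each column of each $\mathbf V_j$ has the form $\mathbf P^\iota(\mathbf A_m\mathbf P)\cdots(\mathbf A_1\mathbf P)\mathbf P\mathbf p$, with $\iota\in\{0,1\}$, $m\le J+1$, and $\mathbf A_l\in\{\mathbf P,\mathbf Q\}$. By (2) and interpolation, $\mathbf P^2$ and $\mathbf Q\mathbf P$ are fixed linear combinations of the $\mathbf N_a$. Expanding $m$ such factors costs $C^m\lesssim1$. The first assertion follows from (15) and (19), applied to $\mathbf x$ and $\mathbf P^\top\mathbf x$.

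Now repeat the construction with transposed matrices and $\mathbf V_0=\mathbf P^\top\mathbf c$, which is allowed by (14). The transposed columns have the form $\mathbf c^\top\mathbf P(\mathbf P\mathbf A_1)\cdots(\mathbf P\mathbf A_m)\mathbf P^\iota$. Multiplying on the right by $\mathbf P^i$, for $1\le i\le3$, gives

$$\mathbf c^\top\mathbf P^2(\mathbf A_1\mathbf P)\cdots(\mathbf A_m\mathbf P)\mathbf P^{\iota+i-1}.$$

By (15), $\|\mathbf x\|\lesssim\|\mathbf P\mathbf x\|\lesssim\sum_{i=1}^3\|\boldsymbol\Pi\mathbf P^i\mathbf x\|$. The second assertion now follows from (19). □

*3) Multiplication by the matrix polynomial:* Passing from Lemma 3 to (9) by inverting $\mathbf N_\lambda$ would lose a factor $n^{O(\log n)}$. The next lemma reduces the loss per letter to a constant.

**Lemma 4.** *Every $\mathbb R^n$-valued polynomial $\mathbf g(a)$ of degree at most $\ell\triangleq(d-1)^2$ satisfies*

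$$\sum_{a\in\mathcal A}\|\mathbf P\mathbf M(a)\mathbf g(a)\|^2\ge\theta\sum_{a\in\mathcal A}\|\mathbf g(a)\|^2 .$$

*The same holds with $\mathbf P^\top\mathbf M(a)^\top$ in place of $\mathbf P\mathbf M(a)$.*

*Proof.* Fix a small $\eta=\eta(d)>0$. Apply (F1) twice, using the randomness of $\mathbf W_1$. First, $\mathbf P\mathbf Q$ is bounded below on $\mathcal S$, by (14). Second, $\mathbf P$ is bounded below on a fixed subspace of $\mathcal S^\perp$ of dimension $n-\lceil\eta n\rceil$.

Condition on $\mathbf W_1$. Each of $\mathbf P$ and $\mathbf P^2$ has at most $2\lceil\eta n\rceil$ singular values below a positive constant. Truncating their singular value decompositions gives subspaces $\mathcal K_1,\mathcal K_2$ of at most that dimension, and a matrix $\boldsymbol\Lambda$ of bounded norm, with

$$\|\mathbf P\mathbf x\|\ge\theta\operatorname{dist}(\mathbf x,\mathcal K_1),\qquad\mathbf x-\boldsymbol\Lambda\mathbf P^2\mathbf x\in\mathcal K_2.\tag{20}$$

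Define $\mathcal E_{-1}=\mathcal S$ and

$$\mathcal E_{l+1}=\mathcal E_l+\mathcal K_2+\sum_{i=0}^{d-2}\boldsymbol\Lambda\mathbf P\mathbf M_i\,\mathcal E_l .$$

For small $\eta$ and large $n$, both $\mathcal E_\ell$ and $\mathcal K_1$ have dimension at most $n/4$.

We show by induction that $\mathbf P\mathbf Q$ is bounded below on $\mathcal E_l$ for $l\le\ell$. This is known for $l=-1$. Revealing $\mathbf W_2$ on $\mathcal E_l$ determines $\mathcal E_{l+1}$ and $\mathbf Q\mathcal E_l$. By (F1),

$$\operatorname{dist}(\mathbf Q\mathbf x'',\ \mathcal K_1+\mathcal S+\mathbf Q\mathcal E_l)\ge\theta\|\mathbf x''\|\qquad\text{for }\mathbf x''\in\mathcal E_{l+1}\cap\mathcal E_l^\perp.$$

For $\mathbf x=\mathbf x'+\mathbf x''$ with $\mathbf x'\in\mathcal E_l$, this and (20) give $\|\mathbf x''\|\le C\|\mathbf P\mathbf Q\mathbf x\|$. The induction hypothesis gives $\|\mathbf x'\|\le C(\|\mathbf P\mathbf Q\mathbf x\|+\|\mathbf x''\|)$, which completes the step.

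Write $\mathbf g(a)=\sum_la^l\mathbf g_l$, with $\mathbf g_l=\mathbf 0$ outside $0\le l\le\ell$. Suppose that all coefficients of $\mathbf P\mathbf M(a)\mathbf g(a)$ have norm at most $1$. The coefficient of $a^{l+d-1}$ is

$$\mathbf P^2\mathbf g_l+\sum_{i=0}^{d-2}\mathbf P\mathbf M_i\,\mathbf g_{l+d-1-i}.$$

By (20) and descending induction, $\mathbf g_l$ lies within a constant distance of $\mathcal E_{\ell-l}\subseteq\mathcal E_\ell$. Hence $\|\mathbf g_l\|\le C(1+\|\mathbf P\mathbf Q\mathbf g_l\|)$.

The coefficient of $a^l$ is $\mathbf P\mathbf Q\mathbf g_l+\sum_{i\ge1}\mathbf P\mathbf M_i\mathbf g_{l-i}$, so ascending induction gives $\|\mathbf g_l\|\le C$ for every $l$. Both polynomials have degree less than $|\mathcal A|$. Their coefficient norms are therefore equivalent to the norms of their values on $\mathcal A$, with constants depending only on $d$. This proves the inequality. The transposed case has the same proof. □

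*4) Completion of the proof:* Let $g$ be a form of degree $1\le j\le d$. Some choice of basis vectors in its last $j-1$ arguments leaves a linear form of norm at least $n^{-d}\|g\|$. By Lemma 3, a regular word $\lambda$ satisfies $\|g(\mathbf N_\lambda\mathbf p,\cdot,\dots,\cdot)\|\gtrsim\|g\|$. Keep its letters $*$, and let its middle letters $a_1,\dots,a_m$ vary. Then

$$\sum_{(a_1,\dots,a_m)\in\mathcal A^m}\|g(\mathbf N_\lambda\mathbf p,\cdot,\dots,\cdot)\|^2\gtrsim\|g\|^2.\tag{21}$$

To reach the tensor in (9a), multiply each of the remaining $j-1$ modes by $\mathbf N_\lambda^\top$, one factor at a time. There are at most $6d$ factors $\mathbf P^\top$ coming from letters $*$, and each reduces the sum by a factor $\lesssim1$.

Every other factor is some $\mathbf P^\top\mathbf M(a_l)^\top$. Just before it is applied, the tensor has degree at most $(j-1)(d-1)\le\ell$ in $a_l$. Apply Lemma 4 with the other letters and tensor indices fixed, and then sum over them. The sum decreases by at most a constant factor. There are $O(\log n)$ such steps, so (21) survives all of them. Since $|\mathcal A|^m\lesssim1$, one word satisfies (9a) with $\kappa=n^C$.

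For (9b), start from the second assertion of Lemma 3 and multiply the remaining modes by $\mathbf N_\lambda$. Regroup its middle part as

$$\mathbf N_{a_m}\cdots\mathbf N_{a_1}=\mathbf P^{-1}\big(\mathbf P\mathbf M(a_m)\big)\cdots\big(\mathbf P\mathbf M(a_1)\big)\mathbf P,$$

and use Lemma 4 in the same way. Regular words have length at most $J+7$. The total failure probability is $O(n^{-2}\log n)$, which is at most $1/n$ for large $n$. □

## V. Extension to Several Inputs and Outputs

Replace $(\mathbf b,\mathbf c^\top,D)$ in (1) by matrices $(\mathbf B,\mathbf C,\mathbf D)$ with entries bounded by $R$. Let the input channels be independent, each i.i.d. with a zero-mean law $\mu$ as in Assumption 1. For $d=2$, this includes the nonlinear model of [1, Sec. V] with all quadratic monomials present.

Let $\mathbf b$ be the first column of $\mathbf B$ and $\mathbf c^\top$ the first row of $\mathbf C$, and suppose that Definition 1 holds for this pair. Conditional on the other input channels, their contributions are deterministic disturbances. Theorem 1 therefore applies, with $R$ enlarged by a factor polynomial in $n$ and the number of channels. Their contribution to $\bar{\mathbf w}$ is $\approx\mathbf 0$.

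The remaining parameters follow from the same estimates. The quantities $\mathbf D$ and $\mathbf C\mathbf b$ are obtained as in (6a), and every row of $\mathbf C\mathbf T^{-1}$ as in Step 6. For $i\ge2$, the state $\mathbf z[t]$ depends on $u_i[t]$ only through the term $\mathbf B_iu_i[t]$, where $\mathbf B_i$ is column $i$. Apply (13) first conditionally on the other channels, and then to all channels jointly. This gives

$$\mathbf U^\top\langle\boldsymbol\Xi_1[t]\,\pi_1(u_i[t])\rangle\approx\mathbf T\langle\mathbf z[t]\,\pi_1(u_i[t])\rangle\approx\mathbf T\mathbf B_i .$$

Thus Theorem 1 and Corollary 1 extend to this setting, with polynomial dependence on the numbers of inputs and outputs.

Models with prescribed zero coefficients may violate Definition 1. For instance, the rotor position of the machine model in [1] appears in no quadratic term. Its matrix $\mathbf P$ is singular, so our guarantees do not cover it.

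## VI. Conclusion

Near-leading coefficients of the input-output map give unbiased estimates of a hidden state and its monomials. Under rich i.i.d. excitation, bounded trajectories, and bounded disturbances independent of the input, they identify almost every polynomial system of degree $d\ge2$ by linear algebra, up to coordinates and the mean disturbance. For fixed degree, a Gaussian perturbation of constant size makes the cost polynomial in the order with high probability, even with one input and one output. Reducing the exponent to a practical size and treating structured models with singular $\mathbf P$ remain open.
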